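\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}

\title{A sharp bound for tracking a slowly moving minimum with a generalization of Kesten's stochastic approximation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a generalized Kesten algorithm tunes itself to follow the zeros of a smooth gradient field that moves slowly, at unknown speed. Its step counter is updated linearly by the scalar product of two consecutive measurements, and its step decreases more slowly than the inverse of the counter. We assume moment bounds, positive noise-weighted curvature at the zeros, and a small enough maximum step. The long-run mean square residual is then at most $(1+o(1))\rho$ as the speed tends to zero, where $\rho$ is an explicit function of the curvature, the noise and the speed.

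The constant is sharp. For a quadratic objective and Gaussian noise whose covariance commutes with the Hessian, no algorithm can guarantee less than $\rho$, even if it knows the whole model.
\end{abstract}

\section{Introduction and problem statement}

Let $\varphi=\nabla f$ be an unknown gradient field on $\R^n$, displaced at time $t$ by an unknown vector $\theta_t$. We want to follow its zeros, with one noisy measurement per unit of time, by the algorithm
\begin{align}
x_t&=x_{t-1}-\gamma(s_{t-1})\,y_t, & t&=1,2,\ldots\label{alg1}\\
s_t&=\bigl(s_{t-1}+\mathrm{u}(-y_t^Ty_{t-1})\bigr)^+, & t&=2,3,\ldots\label{alg2}
\end{align}
where
\begin{itemize}
\item $y_t=\varphi(x_{t-1}-\theta_{t-1})+\xi_t$ is the measurement and $\xi_t$ is its error;
\item $s_t$ is the step counter, $\gamma$ is the step function, and $a^+=\max\{a,0\}$;
\item $x_0=0$ and $s_0=s_1=0$.
\end{itemize}
Performance is measured by the mean square residual
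\[
\RR_T=\frac1{T+1}\sum_{t=0}^T\E|\varphi(x_t-\theta_t)|^2 .
\]

Kesten \cite{kesten} and Delyon and Juditsky \cite{dj} take $\mathrm u$ to be an indicator, so that the step can only decrease. Plakhov and Cruz \cite{pc}, and Cruz \cite{cruz} in several dimensions, also let it increase. These papers treat a motionless zero, and the limit law in \cite{cruz} is that of a Robbins--Monro algorithm with deterministic steps. This leaves open whether the counter is able to find the \emph{right} step. For a moving zero the question has a precise meaning, because there is a best step and it depends on unknown quantities. We prove that, under the assumptions below, the choice
\begin{equation}\label{linear}
\mathrm u(z)=z
\end{equation}
attains the optimally tuned error, including its constant, in the limit of slow motion.

\medskip\noindent\textbf{Assumptions A1} (the field)
\begin{enumerate}
\item $f\ge0$ is of class $C^2$, and $\nabla^2f$ is bounded by $L$ and $L$-Lipschitz.
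\item $\liminf_{|x|\to\infty}|\varphi(x)|>0$.
\end{enumerate}
Since $f\ge0$ forces $\inf|\varphi|=0$, the set $Z=\{\varphi=0\}$ is nonempty and compact.

\medskip\noindent\textbf{Assumptions A2} (the noise)
\begin{enumerate}
\item $\xi_t$ and $\theta_t$ are adapted to a filtration $(\F_t)$. Writing $\E_t=\E[\,\cdot\,|\F_t]$,
\[
\E_t\,\xi_{t+1}=0,\qquad \E_t\,\xi_{t+1}\xi_{t+1}^T=S(x_t-\theta_t),\qquad \E_t|\xi_{t+1}|^6\le A,
\]
where $S$ is a bounded continuous function and $A$ is a constant.
\item The function $c(x)=\tr\bigl(\nabla^2f(x)S(x)\bigr)$ is positive on $Z$. We put $\tau=\max_Zc$.
\end{enumerate}

\noindent\textbf{Assumptions A3} (the step)
\begin{enumerate}
\item $\gamma(s)=G(b+s)$, where $b\ge1$ and $G:[1,\infty)\to(0,\infty)$ is nonincreasing and tends to $0$.
\item $zG(z)$ is nondecreasing and tends to $\infty$.
\end{enumerate}
We put $\Gamma(T)=\int_0^T\gamma(s)\,ds$, so that $\Gamma(T)=o(T)$.

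\medskip\noindent\textbf{Assumptions A4} (the motion)
\begin{enumerate}
\item Given $\F_{t-1}$, the increment $\delta_t=\theta_t-\theta_{t-1}$ is independent of $\xi_t$. Its conditional mean and covariance are denoted by $\bar\delta_t$ and $Q_t$.
\item There are a constant $M$ and deterministic \emph{speeds} $v_t,w_t\ge0$ such that $\E|\theta_0|^2\le M$ and, for $t\ge0$,
\[
\tfrac12\,\E\max_{z\in Z}\tr\bigl(\nabla^2f(z)Q_{t+1}\bigr)\le v_t,\qquad
\E|\bar\delta_{t+1}|^2\le w_t^2,\qquad
\E|\delta_{t+1}|^4\le M(v_t+w_t^2)^2 .
\]
\end{enumerate}
For fixed $M$, let $\MM(v,w)$ be the class of motions that satisfy A4 with $v_t\equiv v$ and $w_t\equiv w$.

\begin{remark}
A2.2 holds when $f$ is strongly convex and the noise does not vanish at the minimum. It also allows several minima, and saddle points where $c>0$. It excludes local maxima. Examples for A3 are $G(z)=z^{-\alpha}$ with $0<\alpha<1$, and $G(z)=(1+\log z)/z$, for which $\Gamma(T)=O(\log^2T)$. In A4, $v$ measures the random walk part of the motion and $w$ its predictable part. The motion need not be stationary or Markov, and it may react to the past of the algorithm.
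\end{remark}

For $(v,w)\ne(0,0)$, let $\rho=\rho(v,w)$ be the unique positive solution of
\begin{equation}\label{rho}
\rho^2=2\tau\,\bigl(v+w\sqrt\rho\,\bigr).
\end{equation}
In particular $\rho(v,0)=\sqrt{2\tau v}$ and $\rho(0,w)=(2\tau w)^{2/3}$.

\begin{theorem}\label{th1}
Consider (\ref{alg1})--(\ref{linear}) under Assumptions A1 to A3. There is $b_0$, depending only on $f$, $S$, $A$ and $G$, such that the following holds for each $b\ge b_0$. For all $M$ and $\varepsilon>0$ there are $\varepsilon_0>0$ and $K$ such that
\[
\RR_T\le(1+\varepsilon)\,\rho(v,w)+\frac{K\,\Gamma(T)}{T\,\rho(v,w)}
\]
for all $T\ge2$, all speeds with $0<\rho(v,w)\le\varepsilon_0$, and all motions in $\MM(v,w)$.
\end{theorem}

The condition $b\ge b_0$ bounds the maximum step $\gamma(0)$, as Assumption B3.2 of \cite{cruz} does. It does not involve $\varepsilon$ or the motion. Apart from this bound, the algorithm uses no knowledge of the field, the noise, the speeds or the horizon.

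The speeds may also change gradually. Equation (\ref{rho}) says that $v=(1-\mu)\rho^2/(2\tau)$ and $w=\mu\rho^{3/2}/(2\tau)$ for some $\mu\in[0,1]$. We keep $\mu$ fixed and let $\rho$ vary.

\begin{theorem}\label{th2}
In the setting of Theorem~\ref{th1}, the constants $\varepsilon_0$ and $K$ can be chosen so that the following also holds. Let the motion satisfy A4 with
\[
v_t=\frac{(1-\mu)\rho_t^2}{2\tau},\qquad w_t=\frac{\mu\rho_t^{3/2}}{2\tau},\qquad
0\le\mu\le1,\qquad 0<\rho_t\le\varepsilon_0,\qquad \Bigl|\frac1{\rho_t}-\frac1{\rho_{t-1}}\Bigr|\le\varepsilon_0 .
\]
If $\rho_t$ is not constant, suppose also that $f/(1+|\varphi|^2)$ is bounded. Then, for $T\ge2$,
\[
\sum_{t=0}^T\E|\varphi(x_t-\theta_t)|^2\le(1+\varepsilon)\sum_{t=0}^T\rho_t+K\Lambda_T\Gamma(T),
\qquad \Lambda_T=\frac1{\rho_0}+\sum_{t=1}^T\Bigl|\frac1{\rho_t}-\frac1{\rho_{t-1}}\Bigr| .
\]
\end{theorem}

By an \emph{arbitrary algorithm} we mean any choice of $x_t$ as a measurable function of $y_1,\ldots,y_t$ and of an independent random seed. It may know $f$ and the laws of the noise and of the motion. Matrix gains, momentum, averaging and nonlinear filters are all included.

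\begin{theorem}\label{th3}
Let the errors $\xi_t$ be independent with law $\mathrm N(0,S)$, where $S$ is positive definite.
\begin{enumerate}
\item[(a)] Let $f(x)=\frac12x^THx$, where $H$ is positive definite, commutes with $S$, and has least eigenvalue $h_{\min}$. Let $M\ge3\max\{1,2/h_{\min}\}^2$ and $0<\rho(v,w)\le1$. Then $\MM(v,w)$ contains a motion for which an arbitrary algorithm satisfies
\[
\E|\varphi(x_t-\theta_t)|^2\ge\rho(v,w)\qquad\text{for all }t\ge0 .
\]
\item[(b)] Let $n=1$, let $f$ be strongly convex and satisfy A1, and let $h$ be its second derivative at the minimum. Let $\theta_0,\delta_1,\delta_2,\ldots$ be $\mathrm N(0,q)$ variables, independent of each other and of the noise, so that $v=hq/2$ and $w=0$. Then, uniformly over arbitrary algorithms,
\[
\liminf_{T\to\infty}\RR_T\ge(1-o(1))\,\rho(v,0)\qquad\text{as }q\to0 .
\]
\end{enumerate}
\end{theorem}

Thus, in case (a), one fixed algorithm (\ref{alg1})--(\ref{linear}) with $b\ge b_0$ satisfies
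\[
\sup_{\MM(v,w)}\limsup_{T\to\infty}\RR_T\ \sim\ \rho(v,w)\ \sim\ \inf_{\text{algorithms}}\ \sup_{\MM(v,w)}\limsup_{T\to\infty}\RR_T
\qquad\text{as }(v,w)\to0 .
\]
To first order, nothing is lost by not knowing the speeds. In case (b) the algorithm is asymptotically as good as the best nonlinear filter for the given motion.

\begin{remark}
Let $f=\frac12x^THx$, let the noise be i.i.d.\ with covariance $S$, and let $\theta_t$ be an independent centred random walk with increment covariance $Q$. No commutation is assumed. In an eigenbasis of $H$, with eigenvalues $h_i>0$, a constant step $0<g<2/\|H\|$ has limiting residual
\[
\sum_i\frac{h_i(g^2S_{ii}+Q_{ii})}{g(2-gh_i)}\ \ge\ \frac{\tau g}2+\frac vg\ \ge\ \sqrt{2\tau v},\qquad v=\tfrac12\tr(HQ).
\]
So the bound of Theorem~\ref{th1} matches the best constant step in each such problem. When $w>0$, the motion in Theorem~\ref{th3}(a) reacts to past errors. We do not claim that the constant is optimal for deterministic paths.
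\end{remark}

The choice (\ref{linear}) lies outside Assumptions B4 of \cite{cruz}. These require $\mathrm u$ to be bounded and
\[
\E_0:=\lim_{\beta\downarrow0}\E\,\mathrm u\Bigl(\inf_{|z_1|,|z_2|\le\beta}-(\xi_1+z_1)^T(\xi_2+z_2)\Bigr)>0 .
\]
Such a departure is necessary.

\begin{theorem}\label{th4}
Let A1 hold and let the errors be i.i.d.\ with finite variance. Let $\mathrm u$ be bounded and nondecreasing with $\E_0>0$, and let $\gamma$ decrease to $0$. There is $r>0$ such that, for every uniform motion $\theta_t=td$ with $d\neq0$, however slow, the algorithm (\ref{alg1}), (\ref{alg2}) satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}|\varphi(x_t-\theta_t)|^2\ge r\qquad\text{almost surely}.
\]
\end{theorem}

\begin{remark}
The departure has a price. A motionless zero belongs to every class $\MM(v,w)$, and Theorem~\ref{th1} with $v=\Gamma(T)/T$, $w=0$ gives $\RR_T=O(\sqrt{\Gamma(T)/T})$. For the logarithmic step this is $O(T^{-1/2}\log T)$, which is weaker than the scale $1/T$ of the limit theorem in \cite{cruz}. For the same step, the second term in Theorem~\ref{th1} is of smaller order than the first when $\rho\gg T^{-1/2}\log T$.
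\end{remark}

\begin{remark}
Tracking with known speed is treated in \cite{bmp,cdh}. In \cite{bmp,ky} the step is adapted by a second recursion, which uses the derivative of the iterate with respect to the step and is analysed as its own gain tends to zero. Aggregating several algorithms gives adaptation to unknown motion up to constant or logarithmic factors \cite{zlz,bw}. For drifting affine equations, \cite{kho} gives tuned bounds, Gaussian lower bounds, and adaptation by means of validation observations.

The linear statistic $y_t^Ty_{t-1}$ is not new. It appears in Pflug's diagnostic \cite{pflug,pdf} and in hypergradient methods \cite{alap,baydin}. For linear time-invariant models, tuning a filter until its innovations are uncorrelated goes back to Mehra \cite{mehra}. We know of no earlier result that attains the exact minimax constant at unknown speeds with a guarantee that covers nonlinear fields and nonstationary motions.
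\end{remark}

\section{Proof of the tracking bounds}

We regard the step as an online decision, as in \cite{zco,jkm}. The first inequality in the proof of Lemma~\ref{lcounter} is a form of the ``be the leader'' argument of \cite{kv}. The counter gives one inequality and the descent of $f$ gives another. Their sum has the exact constant when the step is of the optimal order, and a surplus that absorbs the errors when the step is much larger.

Theorem~\ref{th1} is the case of constant $\rho_t$ in Theorem~\ref{th2}, so we prove the latter. Let $f_t$, $\varphi_t$, $H_t$, $c_t$ be the values of $f$, $\varphi$, $\nabla^2f$, $c$ at $x_t-\theta_t$, and put
\[
R_t=|\varphi_t|^2,\qquad \gamma_t=\gamma(s_t),\qquad D_t=y_t^Ty_{t-1},\qquad
\lambda_t=\tau/\rho_t,\qquad B_t=\lambda_t(\gamma_t^2+\gamma_tR_t).
\]
With $y_0=0$, the relation $s_t=(s_{t-1}-D_t)^+$ holds for all $t\ge1$. The deterministic number $1/\lambda_t$ is the ideal step, which the algorithm does not know. By induction, $\E R_t$ and $\E f_t$ are finite. Define also
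\[
\omega(s)=\bigl((b+s)\gamma(s)\bigr)^{-1/7},\qquad \eta(s)=\gamma(s)+\omega(s),\qquad m(s)=\omega(s)\gamma(s)^2,
\]
and write $\omega_t,\eta_t,m_t$ for their values at $s_t$. By A3, $\omega$ and $\eta$ decrease to $0$, and $\eta(0)\to0$ as $b\to\infty$.

\medskip\noindent\textbf{Conventions.}
\begin{itemize}
\item $C$ denotes constants that depend only on $f$, $S$ and $A$. We take $b_0$ so large that $\eta(0)\le1$ and that finitely many conditions of the form $C\eta(0)\le1$ or $C\le b$ hold.
\item $K$ denotes constants that may also depend on $G$, $b$, $M$ and $\varepsilon$.
\item $o(1)$ denotes deterministic quantities that tend to $0$ with $\varepsilon_0$ when all these parameters are fixed, uniformly in $t$, $T$, $\mu$ and the motion.
\end{itemize}
For small $\varepsilon_0$ we have $\lambda_t\gamma(0)\ge1$, and $\lambda_i\le2\lambda_j$ whenever $|i-j|\le2$. Put $a_t=|\bar\delta_{t+1}|+\E_t|\delta_{t+1}|^2$. By A4,
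\begin{equation}\label{mom}
\E|\delta_{t+1}|^4\le CM\rho_t^4,\qquad \E\,a_t^2\le K\rho_t^3 .
\end{equation}
We write $\Err_T$ for any quantity of the form
\[
\Err_T=C\sum_{t=0}^T\E[\eta_tB_t]+o(1)\sum_{t=0}^T\E[B_t+R_t+\rho_t].
\]
A nonnegative sequence $(X_t)$ is called \emph{negligible} if $\sum_{t\le T}\E X_t\le\Err_T$ for all $T$. This property is preserved by finite sums, by multiplication by $C$, and by the shift $X_t\mapsto X_{t-1}$.

\begin{lemma}\label{lmeans}
Let $J_t=\gamma_t^2+\gamma_tR_t+a_t(1+|\varphi_t|)$. Then
\begin{gather}
|\E_tR_{t+1}-R_t|\le CJ_t,\qquad |\E_tD_{t+2}-R_t+\gamma_tc_t|\le CJ_t,\label{means}\\
\begin{split}
\E_tf_{t+1}-f_t\le{}&-\gamma_tR_t+\tfrac12\gamma_t^2c_t+|\bar\delta_{t+1}||\varphi_t|+\tfrac12\tr(H_tQ_{t+1})\\
&+C\bigl(\gamma_t^2R_t+\gamma_t^3+|\bar\delta_{t+1}|^2+\E_t|\delta_{t+1}|^3\bigr).
\end{split}\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
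We omit the index $t$, and the index $t+1$ of $\xi$, $\delta$, $\bar\delta$ and $Q$. The increment of $x_t-\theta_t$ is $h=-\gamma\varphi-\gamma\xi-\delta$. We have $\varphi_{t+1}-\varphi=Hh+r$, where
\[
|r|\le2L\min\{|h|,|h|^2\}\le C\bigl(\min\{\gamma|\varphi|,\gamma^2R\}+\gamma^2|\xi|^2+|\delta|^2\bigr).
\]
Using A2.1, A4.1 and $\gamma^2|\varphi|\le\gamma^2+\gamma R$, we obtain
\[
|\E_t\,\varphi^T(\varphi_{t+1}-\varphi)|\le CJ,\qquad
\E_t|\varphi_{t+1}-\varphi|^2\le CJ,\qquad
|\E_t\,\xi^T(\varphi_{t+1}-\varphi)+\gamma c|\le CJ .
\]
Since $\E_tD_{t+2}=\E_t\,\varphi_{t+1}^T(\varphi+\xi)$, these give (\ref{means}).

The remainder in the second order expansion of $f$ is at most
\[
L\min\{|h|^2,|h|^3\}\le C(\gamma^2R+\gamma^3|\xi|^3+|\delta|^3).
\]
Moreover $\E_t\,\varphi^Th=-\gamma R-\varphi^T\bar\delta$ and
\[
\E_t\,h^THh=\gamma^2c+\tr(HQ)+(\gamma\varphi+\bar\delta)^TH(\gamma\varphi+\bar\delta).
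\]
This gives (\ref{descent}).
\end{proof}

\begin{lemma}\label{lJ}
The sequences $(1+\lambda_t\gamma_t)J_t$ and $\lambda_t\gamma_{t-1}J_t$ are negligible.
\end{lemma}

\begin{proof}
First, $(1+\lambda_t\gamma_t)(\gamma_t^2+\gamma_tR_t)=(\lambda_t^{-1}+\gamma_t)B_t$ is negligible. Next, by (\ref{mom}),
\[
\E[a_t(1+|\varphi_t|)]\le K\rho_t^{3/2}\bigl(1+\sqrt{\E R_t}\bigr)\le o(1)(\rho_t+\E R_t).
\]
Also, for any $g\ge0$,
\begin{equation}\label{young}
\lambda_t\,g\,a_t(1+|\varphi_t|)\le\lambda_t\rho_t^{-1/2}a_t^2+\rho_t^{1/2}\lambda_t\,g^2(1+R_t).
\end{equation}
The first term on the right has mean at most $K\rho_t^{3/2}$. For $g=\gamma_t$, the second is at most $\rho_t^{1/2}B_t$. This proves the first assertion.

For the second assertion use (\ref{young}) with $g=\gamma_{t-1}$, together with
\[
\gamma_{t-1}(\gamma_t^2+\gamma_tR_t)\le\gamma_{t-1}^3+\gamma_t^3+\gamma_t^2R_t+\gamma_{t-1}^2R_t .
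\]
The only term of a new kind is $\lambda_t\gamma_{t-1}^2R_t$. By (\ref{means}), its conditional mean given $\F_{t-1}$ is at most $2\gamma_{t-1}B_{t-1}+C\lambda_{t-1}\gamma_{t-1}J_{t-1}$, which is negligible.
\end{proof}

The next two lemmas deal with the unbounded jumps of the counter. For $s,s'\ge0$ and $h=|s-s'|$ we have
\begin{equation}\label{reg}
|\gamma(s')-\gamma(s)|\le\omega(s)^7\gamma(s)^2\,h(1+h),\qquad m(s')\le m(s)\,(1+h/b)^2 .
\end{equation}
Indeed, put $z=b+s$ and $z'=b+s'$, so that $z/z'\le1+h/b$. The two monotonicity conditions in A3 give $|G(z')-G(z)|\le G(z)h/z'$, and $G(z)/z=\omega(s)^7\gamma(s)^2$. For the second inequality, note that $m$ is nonincreasing while $z^2m(s)=(zG(z))^{13/7}$ is nondecreasing.

\begin{lemma}\label{ly}
The sequence $\lambda_tm_t(1+|y_t|^2)$ is negligible.
\end{lemma}

\begin{proof}
Clearly $\lambda_tm_t\le\eta_tB_t$. Let $t\ge1$ and $Y=1+|\xi_t|^2$. We have
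\[
|\varphi_{t-1}|\le|\varphi_t|+L\bigl(\gamma(0)|\varphi_{t-1}|+|\xi_t|+|\delta_t|\bigr).
\]
If $L\gamma(0)\le1/2$, it follows that $|y_t|^2\le C\max\{R_t,|\delta_t|^2,Y\}$.
\begin{itemize}
\item If the maximum is $R_t$, then $\lambda_tm_t|y_t|^2\le C\eta_tB_t$.
\item If it is $|\delta_t|^2$, then $|\delta_t|\ge1$ and $\lambda_tm_t|y_t|^2\le C\lambda_t|\delta_t|^4$.
\item If it is $Y$, then (\ref{reg}) and $|s_t-s_{t-1}|\le|y_t||y_{t-1}|$ give
\[
m_t|y_t|^2\le Cm_{t-1}Y^2\bigl(1+b^{-2}|y_{t-1}|^2\bigr).
\]
\end{itemize}
Put $\pi_t=\lambda_t\E[m_t|y_t|^2]$. Since $\E_{t-1}Y^2\le C$, adding the three bounds gives
\[
\pi_t\le C\,\E[\eta_tB_t+\eta_{t-1}B_{t-1}]+K\rho_t^3+Cb^{-2}\pi_{t-1},\qquad\pi_0=0 .
\]
Sum over $t\le T$ and absorb the last term, using $Cb^{-2}\le1/2$.
\end{proof}

\begin{lemma}\label{ldelay}
For $t\ge2$ let $X_t=|\gamma_t-\gamma_{t-2}|\,|D_t-R_t|$. Then $\lambda_tX_t$ is negligible, and $\E(-D_t)^+\le K$.
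\end{lemma}

\begin{proof}
Put
\[
R=R_{t-2},\quad \omega=\omega_{t-2},\quad Y=1+|\xi_{t-1}|^2+|\xi_t|^2,\quad \Delta=|\delta_{t-1}|^2+|\delta_t|^2,\quad N=Y+\Delta .
\]
Let $j\in\{t-2,t-1,t\}$ be an index at which $s_j$ is least. Then $\gamma_j$ is the largest of the three steps, $|\gamma_t-\gamma_{t-2}|\le\gamma_j$, and $\omega\le\omega_j$.

Each of the vectors $\varphi_{t-1},\varphi_t,y_{t-1},y_t$ is within $C(\gamma_j\sqrt R+\sqrt N)$ of $\varphi_{t-2}$. Therefore
\begin{equation}\label{path}
|D_t-R|+|R_{t-1}-R|+|R_t-R|\le C\bigl(\gamma_jR+\sqrt{RN}+N\bigr).
\end{equation}
For large $b$ the right side is at most $R/2+CN$. Hence $-D_t\le CN$, which proves the last assertion, and
\begin{equation}\label{back}
R\le2R_j+CN .
\end{equation}
We distinguish three cases.

\emph{(i) $\Delta>Y$.} Here $\Delta>1$ and $N\le2\Delta$. By (\ref{path}) and (\ref{back}),
\[
X_t\le C\bigl(\gamma_j^2R_j+\gamma_j\sqrt{R_j\Delta}+\Delta\bigr)\le C(\gamma_j+\rho_t)\gamma_jR_j+C\Delta^2/\rho_t .
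\]

\emph{(ii) $\Delta\le Y\le\omega^2R$.} Here $N\le2\omega^2R$, so (\ref{back}) gives $R\le4R_j$ for large $b$. By (\ref{path}),
\[
X_t\le C\gamma_j(\gamma_j+\omega)R\le C\eta_j\gamma_jR_j .
\]

\emph{(iii) $\Delta\le Y$ and $R<Y/\omega^2$.} Here $|y_{t-1}|^2$, $|y_t|^2$ and $|D_t-R_t|$ are at most $CY/\omega^2$. Thus
\[
|s_t-s_{t-2}|\le|D_{t-1}|+|D_t|\le CY\omega^{-2}(1+|y_{t-2}|),
\]
and (\ref{reg}) gives $X_t\le Cm_{t-2}(1+|y_{t-2}|^2)Y^3$.

In every case, then,
\[
\lambda_tX_t\le C\sum_{i=t-2}^t(\eta_i+\rho_t)B_i+C\lambda_t\Delta^2/\rho_t+C\lambda_{t-2}m_{t-2}(1+|y_{t-2}|^2)Y^3 .
\]
The first term is negligible. The second has mean at most $K\rho_t^2$ by (\ref{mom}). The third is negligible by Lemma~\ref{ly}, because $\E_{t-2}Y^3\le C$.
\end{proof}

We now compare the actual step with the ideal one. Define
\[
\psi(\nu)=\max\{1-\nu,\,-3\nu/4\},\qquad p_t=\psi(\lambda_t\gamma_t).
\]
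On $[0,\infty)$ the function $\psi$ is decreasing and $1$-Lipschitz, with $\psi(1)=0$ and $-\nu\le\psi(\nu)\le1$.

\begin{lemma}\label{lcounter}
For $T\ge2$,
\[
\sum_{t=0}^T\E\bigl[p_t(R_t-\gamma_tc_t)\bigr]\le K\Lambda_T\Gamma(T)+\Err_T .
\]
\end{lemma}

\begin{proof}
The function $W_t(s)=\int_0^s\psi(\lambda_t\gamma(s'))\,ds'$ is convex. Hence
\[
W_t(s_t)-W_t(s_{t-1})\le p_t(s_t-s_{t-1})\le-p_tD_t .
\]
The second inequality is an equality if $s_t>0$. If $s_t=0$, it holds because $s_t-s_{t-1}\ge-D_t$ and $p_t=\psi(\lambda_t\gamma(0))\le0$.

We have $W_t\ge-\lambda_t\Gamma$ and $|W_t-W_{t-1}|\le|\lambda_t-\lambda_{t-1}|\,\Gamma$. Also $s_1=0$ and $\lambda_T\le\tau\Lambda_T$. Summation gives
\[
\sum_{t=2}^Tp_tD_t\le2\tau\Lambda_T\,\Gamma\bigl(\max_{t\le T}s_t\bigr).
\]
By Lemma~\ref{ldelay}, $\E\max_{t\le T}s_t\le\sum_{t\le T}\E(-D_t)^+\le KT$. Since $\Gamma$ is concave and $\Gamma(0)=0$,
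\begin{equation}\label{btl}
\sum_{t=2}^T\E[p_tD_t]\le K\Lambda_T\Gamma(T).
\end{equation}

The variable $\tilde p_t=\psi(\lambda_t\gamma_{t-2})$ is $\F_{t-2}$-measurable. Write
\[
p_tD_t=p_tR_t+\tilde p_t(D_t-R_t)+(p_t-\tilde p_t)(D_t-R_t).
\]
The last term is at most $\lambda_tX_t$ in absolute value, which is negligible by Lemma~\ref{ldelay}. For the middle term, (\ref{means}) gives
\[
|\E_{t-2}(D_t-R_t)+\gamma_{t-2}c_{t-2}|\le C(J_{t-2}+\E_{t-2}J_{t-1}).
\]
Moreover $|\tilde p_t|\le1+\lambda_t\gamma_{t-2}$, $|\tilde p_t-p_{t-2}|\le2\tau\varepsilon_0\gamma_{t-2}$, and $c$ is bounded. Therefore
\[
\bigl|\E[\tilde p_t(D_t-R_t)]+\E[p_{t-2}\gamma_{t-2}c_{t-2}]\bigr|\le C\,\E\bigl[(1+\lambda_t\gamma_{t-2})(J_{t-2}+J_{t-1})\bigr].
\]
By Lemma~\ref{lJ} and (\ref{btl}),
\[
\sum_{t=2}^T\E[p_tR_t]-\sum_{t=0}^{T-2}\E[p_t\gamma_tc_t]\le K\Lambda_T\Gamma(T)+\Err_T .
\]
Four terms are missing. Two of them, $p_0R_0$ and $p_1R_1$, are nonpositive because $s_0=s_1=0$. The other two are at most $C\Lambda_T\le K\Lambda_T\Gamma(T)$ in absolute value.
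\end{proof}

By A1, the distance from $x$ to $Z$ tends to $0$ when $\varphi(x)\to0$. The functions $\nabla^2f$ and $c$ are bounded and continuous. Fix $\varepsilon_1>0$, to be chosen in terms of $\varepsilon$ and $M$, and let $\tau_0=\min_Zc>0$. Then, for all $x$,
\begin{gather}
\min_{z\in Z}\|\nabla^2f(x)-\nabla^2f(z)\|\le\varepsilon_1+K|\varphi(x)|,\label{locH}\\
\tau_0/2-C|\varphi(x)|^2\le c(x)\le\tau+\varepsilon_1+K|\varphi(x)|^2.\label{locc}
\end{gather}

\begin{lemma}\label{ldescent}
For $T\ge2$,
\[
\sum_{t=0}^T\lambda_t\,\E\bigl[\gamma_tR_t-\tfrac12\gamma_t^2c_t\bigr]\le
\sum_{t=0}^T\Bigl[\Bigl(\frac12-\frac\mu4+C\sqrt M\,\varepsilon_1\Bigr)\rho_t+\frac\mu4\,\E R_t\Bigr]+K\Lambda_T+\Err_T .
\]
\end{lemma}

\begin{proof}
Multiply (\ref{descent}) by $\lambda_t$, take expectations and sum. By (\ref{mom}), the second line of (\ref{descent}) contributes at most $C\,\E[\gamma_tB_t]+K\rho_t^2$, which is negligible. The predictable part of the motion contributes
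\[
\lambda_t\E\bigl[|\bar\delta_{t+1}||\varphi_t|\bigr]\le\lambda_tw_t\sqrt{\E R_t}=\frac\mu2\sqrt{\rho_t\E R_t}\le\frac\mu4(\rho_t+\E R_t).
\]
By (\ref{locH}) and (\ref{mom}), the random part contributes
\[
\tfrac12\lambda_t\E\,\tr(H_tQ_{t+1})\le\lambda_tv_t+C\sqrt M\,\varepsilon_1\rho_t+K\rho_t\sqrt{\E R_t}.
\]
Here $\lambda_tv_t=(1-\mu)\rho_t/2$, and the last term is at most $o(1)(\rho_t+\E R_t)$. Finally, since $f\ge0$,
\[
\sum_{t=0}^T\lambda_t(\E f_t-\E f_{t+1})\le\lambda_0\E f_0+\sum_{t=1}^T|\lambda_t-\lambda_{t-1}|\,\E f_t\le K\Lambda_T+o(1)\sum_{t=1}^T\E R_t .
\]
For constant $\rho_t$ the middle sum vanishes. Otherwise we have used $f_t\le C(1+R_t)$ and $|\lambda_t-\lambda_{t-1}|\le\tau\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
Add Lemmas~\ref{lcounter} and~\ref{ldescent}. The left side of the sum is $\sum_{t\le T}\E\,\Phi_t$. Omitting the index $t$ and putting $\nu=\lambda\gamma$, we have
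\[
\Phi=\max\{1,\nu/4\}\,R-\frac{k(\nu)\,c}{\lambda},\qquad k(\nu)=\max\Bigl\{\nu-\frac{\nu^2}2,\,-\frac{\nu^2}4\Bigr\},\qquad B=\nu R+\frac{\nu^2}\lambda .
\]
We claim that, with the coefficients $C$ and $o(1)$ that occur in $\Err_T$ on the right side,
\begin{equation}\label{point}
\Phi-(C\eta+o(1))B\ \ge\ R-\frac\rho2-C\varepsilon_1\rho-o(1)(R+\rho).
\end{equation}

If $\nu\le2$, then $0\le k(\nu)\le1/2$. The upper bound in (\ref{locc}) and $1/\lambda=\rho/\tau$ give
\[
\Phi\ge(1-o(1))R-\rho/2-C\varepsilon_1\rho .
\]
If $\nu>2$, then $-\nu^2/4\le k(\nu)\le0$. The lower bound in (\ref{locc}) gives
\begin{equation}\label{big}
\Phi\ge\bigl(\max\{1,\nu/4\}-C\gamma\nu\bigr)R+\frac{\tau_0|k(\nu)|}{2\lambda}.
\end{equation}
For $2<\nu\le16$ we have $\gamma\nu\le256/\lambda=o(1)$, so $\Phi\ge(1-o(1))R$.

In the whole range $\nu\le16$ we have $B\le C(R+\rho)$ and $\gamma\le16\varepsilon_0/\tau$. The latter bound forces the counter to be large, so $\eta=o(1)$. This proves (\ref{point}) for $\nu\le16$.

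For $\nu>16$ we have $|k(\nu)|=\nu^2/4$. If $C\gamma(0)\le1/16$, then (\ref{big}) yields
\[
\Phi\ge\frac3{16}\nu R+\frac{\tau_0\nu^2}{8\lambda}\ge R+\frac{\min\{1,\tau_0\}}8\,B .
\]
The last term dominates $(C\eta+o(1))B$ when $b\ge b_0$ and $\varepsilon_0$ is small. The constant $C$ does not depend on $b$, $M$ or $\varepsilon$, so $b_0$ depends only on $f$, $S$, $A$ and $G$. This proves (\ref{point}).

Summing (\ref{point}), we obtain
\[
\Bigl(1-\frac\mu4-\varepsilon_2\Bigr)\sum_{t=0}^T\E R_t\le\Bigl(1-\frac\mu4+\varepsilon_2\Bigr)\sum_{t=0}^T\rho_t+K\Lambda_T\Gamma(T),
\]
where $\varepsilon_2=C(1+\sqrt M)\varepsilon_1+o(1)$. Since $1-\mu/4\ge3/4$, it suffices to choose first $\varepsilon_1$ and then $\varepsilon_0$ small enough.
\end{proof}

\section{Proof of the lower bounds}

For part (a) of Theorem~\ref{th3} we let the zero move away from its own Kalman estimate \cite{kalman}. For part (b) we compare the entropy created by the motion with the information carried by the measurements. We keep the notation $R_t=|\varphi(x_t-\theta_t)|^2$.

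\begin{proof}[Proof of Theorem \ref{th3}(a)]
Let $\rho=\rho(v,w)$, $\mu=2\tau w\rho^{-3/2}$ and $g=\rho/\tau$. Choose an orthonormal basis in which $H$ and $S$ are diagonal. We construct the coordinates of the motion independently. For a coordinate with eigenvalues $h$ and $\sigma^2$, put
\[
P=\frac{g\sigma^2}h,\qquad \kappa=\sqrt{1+\mu gh}-1,\qquad q=\frac{(1-\mu)g^2\sigma^2}{1+gh},\qquad \ell=\frac{(1+\kappa)g}{1+gh}.
\]
Take $\theta_0\sim\mathrm N(0,P)$ and $\zeta_t\sim\mathrm N(0,q)$, independent of each other and of the noise. Let $\hat\theta_0=0$ and
\[
\theta_{t+1}=\theta_t+\kappa(\theta_t-\hat\theta_t)+\zeta_{t+1},\qquad
o_{t+1}=h\theta_t-\xi_{t+1},\qquad
\hat\theta_{t+1}=\hat\theta_t+\ell\,(o_{t+1}-h\hat\theta_t).
\]
This motion does not depend on the algorithm, and it satisfies A4.1.

Let $\GG_t$ be generated by the seed and by all coordinates of $o_1,\ldots,o_t$. We claim that $d_t=\theta_t-\hat\theta_t$ is independent of $\GG_t$, with independent $\mathrm N(0,P)$ coordinates. This holds for $t=0$. Suppose it holds for $t$, and put $I=o_{t+1}-h\hat\theta_t=hd_t-\xi_{t+1}$. Then
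\[
d_{t+1}=(1+\kappa)d_t-\ell I+\zeta_{t+1}.
\]
The pair $(d_{t+1},I)$ is centred Gaussian and independent of $\GG_t$. Furthermore
\[
\mathrm{Cov}(d_{t+1},I)=(1+\kappa)hP-\ell(h^2P+\sigma^2)=0,\qquad
\mathrm{Var}\,d_{t+1}=\frac{(1+\kappa)^2P}{1+gh}+q=P .
\]
Since $\GG_{t+1}$ is generated by $\GG_t$ and the coordinates of $I$, the claim follows.

We have $y_t=Hx_{t-1}-o_t$, so the output $x_t$ of an arbitrary algorithm is $\GG_t$-measurable. With sums taken over the coordinates,
\[
\E R_t=\E|H(x_t-\hat\theta_t)|^2+\sum h^2P\ \ge\ g\sum h\sigma^2=g\tau=\rho .
\]

It remains to check A4.2. Since $\kappa\le\mu gh/2$,
\[
\E|\bar\delta_t|^2=\sum\kappa^2P\le\frac{\mu^2g^2\rho}4=w^2,\qquad
\frac12\sum hq\le\frac{(1-\mu)g^2\tau}2=v .
\]
The vector $\delta_t$ is centred Gaussian, so
\[
\E|\delta_t|^4\le3(\E|\delta_t|^2)^2\le3(w^2+2v/h_{\min})^2\le M(v+w^2)^2 .
\]
Finally, $\E|\theta_0|^2=\sum P\le\rho/h_{\min}^2\le M$.
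\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(b)]
Write $S=\sigma^2$, so that $\rho=h\sigma\sqrt q$. It suffices to show that every $r\in(0,\rho]$ with $\liminf\RR_T\le r$ satisfies $r\ge(1-o(1))\rho$. In this proof $o(1)$ refers to $q\to0$ and is uniform in $r$ and in the algorithm.

Let $\GG_t$ be generated by the seed and $y_1,\ldots,y_t$, and let $U_t=\Ent(\theta_t|\GG_t)$ be the conditional differential entropy. Then
\[
\tfrac12\log(2\pi eq)\le U_t\le\tfrac12\log\bigl(2\pi eq(t+1)\bigr).
\]
By the symmetry of mutual information and Lemma~\ref{gibbs},
\[
0\le U_t-\Ent(\theta_t|\GG_{t+1})=\Ent(y_{t+1}|\GG_t)-\Ent(\xi_{t+1})\le\frac12\log\Bigl(1+\frac{\E R_t}{\sigma^2}\Bigr)\le\frac{\E R_t}{2\sigma^2}.
\]
The function $F(x)=\frac12\log(1+2\pi eq\,e^{-2x})$ is convex and decreasing. Theorem~\ref{epi}, applied to $\theta_t+\delta_{t+1}$ given $\GG_{t+1}$, yields
\[
U_{t+1}\ge U_t-\frac{\E R_t}{2\sigma^2}+F(U_t).
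\]
Lemma~\ref{gibbs}, applied to $x_t-\theta_t$ with $V=\varphi^2/(2r)$, gives
\[
U_t\le\frac{\E R_t}{2r}+\log\int e^{-\varphi(x)^2/(2r)}dx=\frac{\E R_t}{2r}+\log\frac{\sqrt{2\pi r}}h+o(1).
\]
The last equality follows by rescaling around the minimum and using dominated convergence, since $f$ is strongly convex.

Average both inequalities over $0\le t\le T$ and apply Jensen's inequality to $F$. Let $T\to\infty$ along a sequence that realizes $\liminf\RR_T$. Since $U_{T+1}/T\to0$, we get
\[
\frac r{\sigma^2}\ge\log\Bigl(1+(1-o(1))\frac{qh^2}r\Bigr).
\]
As $r\le\rho\to0$, this implies $r^2\ge(1-o(1))\,\sigma^2h^2q=(1-o(1))\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Choose $\beta>0$ such that the variables
\[
V_t=\mathrm u\Bigl(\inf_{|z_1|,|z_2|\le\beta}-(\xi_{t-1}+z_1)^T(\xi_t+z_2)\Bigr)
\]
have a positive mean $\bar V$. Let $\bar u=\sup|\mathrm u|$. Choose $r>0$ smaller than both $\beta^2\bar V/(4\bar u)$ and $\liminf_{|x|\to\infty}|\varphi(x)|^2$. By the monotonicity of $\mathrm u$,
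\[
s_t-s_{t-1}\ge\mathrm u(-y_t^Ty_{t-1})\ge V_t-2\bar u\,\beta^{-2}(R_{t-1}+R_{t-2}).
\]
The strong law of large numbers, applied to even and odd indices separately, gives $T^{-1}\sum_{t\le T}V_t\to\bar V$ almost surely.

Consider the event $\limsup T^{-1}\sum_{t\le T}R_t<r$. On it, almost surely, $s_t\to\infty$ and $\sum_{t\le T}|y_t|=O(T)$. Hence $\gamma(s_t)\to0$ and $|x_T|=o(T)$. It follows that $|x_T-Td|\to\infty$, and so $\liminf R_t>r$. This is a contradiction, so the event has probability zero.
\end{proof}

\section{Some standard results}

Here $\Ent$ denotes differential entropy. Conditioning does not increase it.

\begin{lemma}[Gibbs inequality, \cite{ct}]\label{gibbs}
Let $X$ be a real random variable with a density, and let $V\ge0$ be measurable with $\int e^{-V}<\infty$. Then
\[
\Ent(X)\le\E V(X)+\log\int e^{-V(x)}dx .
\]
In particular, $\Ent(X)\le\frac12\log(2\pi e\,\E X^2)$.
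\end{lemma}

\begin{theorem}[Conditional entropy power inequality, \cite{ek}, Chap.~2]\label{epi}
Let $X$ be a real random variable and $\GG$ a $\sigma$-algebra such that $\Ent(X|\GG)$ is finite. If $\zeta\sim\mathrm N(0,q)$ is independent of $(X,\GG)$, then
\[
e^{2\,\Ent(X+\zeta|\GG)}\ge e^{2\,\Ent(X|\GG)}+2\pi eq .
\]
\end{theorem}

\end{document}
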